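# Decoding Superposed Features with One Hidden Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the superposition model of neural representations, $p$ features with values in $[0,1]$, at most $s$ of them active, are stored linearly in $n\ll p$ dimensions. Compressed sensing recovers them from $n=O(s\log p)$ dimensions, whereas Garg, Kleinberg and Peng showed that a linear readout needs about $s^2$. However, neither result says what can be read by a network with one hidden layer, such as the feed-forward block of a transformer. We determine the exponent for these networks. For Gaussian or Rademacher feature directions and worst-case error $\varepsilon$, the required dimension is $s^{3/2}/\varepsilon$ up to logarithmic factors. Above this threshold, $O(p)$ ReLU units with closed-form weights recover all features. Polynomially below it, reading even one feature requires stretched-exponential width or weights. This gives a separation between one and two hidden layers for compressed sensing. We also show that random directions are polynomially suboptimal: when $p$ is polynomial in $s$, designed directions let one hidden layer of polynomial size succeed with $n=s^{1+\gamma}$, for every $\gamma>0$.

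## 1 Introduction

In the study of neural representations, a common hypothesis is that a layer stores many more features than it has neurons [10]. Each feature has a direction, and the activation vector is the weighted sum of the directions of the few active features. The directions cannot be orthogonal, so the features interfere. The capacity of the layer therefore depends on the computation that is available for removing this interference.

The two extreme cases are well understood. With an unrestricted decoder, $O(s\log(ep/s))$ dimensions suffice for $s$ active features out of $p$ [11]. For a linear decoder with fixed accuracy and sufficiently large $p$, Garg, Kleinberg and Peng [12] proved that $\Omega(s^2\log(p/s)/\log s)$ dimensions are necessary and $O(s^2\log p)$ are sufficient. Their lower bound extends to a linear readout followed by a bias and an activation, but it does not cover a hidden layer. See [21] for a survey.

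Several lines of work concern nonlinear neural decoders. Iterative thresholding converges geometrically under restricted isometry [4, 23] and can be unrolled into a network [13]. This gives upper bounds, but says nothing about what other networks of the same depth can do. The constructions of [1, 15] compute with Boolean features in superposition. Bamberger, Heckel and Krahmer [2] showed that a ReLU network with one hidden layer and no biases cannot recover even 1-sparse vectors from few measurements. Their argument uses scale invariance, and does not apply to networks with biases on bounded features. There, universal approximation provides a decoder whenever the encoding is injective, and the question is how large it must be. Lower bounds on the size of shallow networks are known for specially constructed functions [7, 9]. To our knowledge, none was known that places sparse recovery strictly between the two extremes above.

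In this work, we resolve the case of one hidden layer. The table gives the infimum of the exponents $\alpha$ for which $n=s^\alpha$ suffices, when the accuracy is a small constant and $p$ is a large fixed power of $s$.

| Decoder | Random directions | Best directions |
|---|---|---|
| Linear [12] | $2$ | $2$ |
| **One hidden layer, polynomial size** | $\mathbf{3/2}$ (Theorem 6) | $\mathbf 1$ (Theorem 8) |
| Unrestricted [11] | $1$ | $1$ |

The main step is the lower bound for random directions. We construct two distributions on sparse inputs that disagree on a chosen feature, although every one-dimensional projection of the activation vector has almost the same law under both. A hidden unit sees only one projection, so it can barely distinguish them.

**Notation:** We write $[p]=\{1,\dots,p\}$. The columns of $A$ are $a_1,\dots,a_p$, and $e_j$ is the $j$th standard basis vector. The vector $x_T$ agrees with $x$ on $T$ and is zero elsewhere. We use the norm
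$$\|x\|_*:=\|x\|_2+\|x\|_1/\sqrt s,$$
which satisfies $\|x\|_*\le2\|x\|_2$ for $s$-sparse $x$. Total variation distance is $\mathrm{TV}(X,Y):=\sup_B|P(X\in B)-P(Y\in B)|$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2 An Overview of Decoding under Superposition

We observe
$$y=Az,\qquad z\in\mathcal Z:=\{z\in[0,1]^p:\|z\|_0\le s\},$$
where $A\in\mathbb R^{n\times p}$ is called the code. A function $f:\mathbb R^n\to\mathbb R$ *$\varepsilon$-reads feature $j$* if $|f(Az)-z_j|\le\varepsilon$ for every $z\in\mathcal Z$. An *$\varepsilon$-decoder* has $p$ outputs, the $j$th of which $\varepsilon$-reads feature $j$.

The model of [12] allows values in $[-1,1]$. For linear decoders this changes the error by a factor of at most two, as one sees by writing $z=z_+-z_-$. Any decoder with $\varepsilon<1/2$ needs $n\ge s$. Otherwise the kernel of $A$ contains an $s$-sparse $v$ with $\|v\|_\infty=1$, and $Av_+=Av_-$.

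### 2.1 Neural decoders

A network with $L$ hidden layers consists of $L+1$ affine maps separated by coordinatewise activations. Each activation is either 1-Lipschitz, or measurable with values in $[-1,1]$. The network has *size* at most $W$ if it has at most $W$ hidden units and all weights and biases lie in $[-W,W]$.

Our lower bound applies to all sums of ridge functions
$$f(y)=\sum_i g_i(w_i^\top y),\tag{1}$$
where the $g_i$ are measurable and the sum is finite or converges uniformly on $A\mathcal Z$. The *total range* of this representation is
$$V(f):=\sum_i\ \sup_{z,z'\in\mathcal Z}\big|g_i(w_i^\top Az)-g_i(w_i^\top Az')\big|.$$
If all columns of $A$ have norm at most 2, then $\|Az\|_2\le2s$ on $\mathcal Z$. A network with one hidden layer and size $W\ge1$ then satisfies
$$V(f)\le4s\sqrt n\,W^3.\tag{2}$$

We use two properties of the code.

**D1:** For some $\delta\in(0,1)$ and every $2s$-sparse $x$, we have $\big|\|Ax\|_2^2-\|x\|_2^2\big|\le\delta\|x\|_2^2$.

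**D2:** All columns have norm at most 2. Moreover, for every unit vector $w$, at least $p/8$ indices $l$ satisfy $|a_l^\top w|\ge1/(2\sqrt n)$.

Property **D1** is the restricted isometry property. Property **D2** says that every direction receives interference from a constant fraction of the features.

Let $\eta_\lambda(x):=(x-\lambda)_+-(-x-\lambda)_+$ denote soft thresholding.

> **Algorithm 1** (thresholding followed by a linear correction)
>
> **Input:** $y$, the code $A$, the constant $\delta$ of **D1**, and a depth $L$.
>
> 1. Set $x^0:=0$ and $\lambda_t:=4\delta(12\delta)^t$.
> 2. For $t=0,\dots,L-1$, set $x^{t+1}:=\eta_{\lambda_t}\big(x^t+A^\top(y-Ax^t)\big)$.
> 3. Output $\hat z:=x^L+A^\top(y-Ax^L)$.

Step 2 is soft thresholding with decreasing thresholds, as in [23]. Step 3 is the debiasing correction of [17], with the columns of $A$ as weights. Banerjee, Saunderson, Srivastava and Rajwade [3] showed that, up to scaling, this choice solves the weight-design program of [17] when the columns are sufficiently incoherent. Step 3 is linear in $(x^L,y)$, so it uses no hidden layer.

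## 3 The Threshold for One Hidden Layer

### 3.1 A decoder with closed-form weights

Each thresholding step reduces the error by a factor of order $\delta$, and the linear correction gains one more such factor.

**Theorem 1.** *Let $L\ge0$ and $\varepsilon\in(0,1)$. Suppose that $A$ satisfies **D1** with*
$$\delta\le\tfrac1{12}\big(\varepsilon/\sqrt s\big)^{1/(L+1)}.$$
*Then Algorithm 1 gives $\|\hat z-z\|_\infty\le\varepsilon$ for every $s$-sparse $z\in[-1,1]^p$. It is computed by a ReLU network with $L$ hidden layers of $2p+2n$ units each, whose weights and biases lie in $[-2,2]$.*

Appendix A.1 contains the proof, which adapts the standard contraction argument [4, 23].

### 3.2 A matching lower bound

We now show that no choice of weights or activations does substantially better with one hidden layer. Define
$$\Lambda:=\min\Big\{\Big(\frac{s^{3/2}}{\varepsilon n}\Big)^{1/2},\ s\Big\}.$$

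**Theorem 2.** *Let $16\le s\le n\le p$ and $0<\varepsilon\le1/3$, and let $A$ satisfy **D2**. If a function $f$ of the form (1) $\varepsilon$-reads any one feature, then*
$$V(f)\ge c\,\varepsilon\,n^{-2}\exp(c\Lambda).$$

**Remarks:**

1. The directions $w_i$ and the functions $g_i$ may depend arbitrarily on $A$ and on the feature. Linear skip connections and discontinuous activations are included.

2. Gated units, which multiply two Lipschitz ridge functions, are also covered. A 1-Lipschitz function $g$ on $[-\rho,\rho]$ extends by reflection to a $4\rho$-periodic one. Parseval's identity for $g'$ and the Cauchy–Schwarz inequality bound the absolute sum of its Fourier coefficients by $\sup|g|+2\rho$. Multiplying two such series writes a gated unit in the form (1), with total range at most twice the product of the two bounds.

3. The theorem bounds width and weights jointly. It does not exclude a narrow network with stretched-exponentially large weights.

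Theorem 2 is deduced in Appendix A.2 from the following statement.

**Theorem 3.** *Under the assumptions of Theorem 2, for every $j\in[p]$ there are random vectors $z^0,z^1\in\mathcal Z$ with $z^0_j=0$ and $z^1_j=3\varepsilon$ such that*
$$\sup_{w\in\mathbb R^n}\mathrm{TV}\big(w^\top Az^0,\ w^\top Az^1\big)\le Cn^2\exp(-c\Lambda).$$

We prove Theorem 3 in Appendix A.3 and outline the argument here. First, a duality argument expresses feature $j$ as a combination of the others with uniformly small coefficients. This is a Kashin representation in the sense of [20].

**Lemma 4.** *If $A$ satisfies **D2** and $p\ge16$, then for every $j$ there is a vector $u$ with $u_j=0$, $Au=a_j$ and $\|u\|_\infty\le64\sqrt n/p$.*

The vector $u$ is dense and signed, so it is not a valid input. We imitate each of its small entries by rare nonnegative spikes. For this we use moment matching, a technique from minimax estimation [5, 18].

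**Lemma 5.** *Let $m\ge1$ be an integer, $b>0$ and $h\in\mathbb R$, and suppose that $q:=4m^2|h|/b\le1$. There are random variables $\xi^0,\xi^1\in[0,b]$, each nonzero with probability at most $q$, such that for all real $t$,*
$$\big|Ee^{\mathrm it\xi^0}-Ee^{\mathrm it(\xi^1+h)}\big|\le3q\,\frac{|tb|^{m+1}}{(m+1)!}.$$

These lemmas are proved in Appendices A.4 and A.5.

The exponent $3/2$ arises as follows. Activating order $s$ other features at random adds noise of order $\sqrt{s/n}$ to every unit projection, by **D2**. A single hidden unit therefore cannot resolve spikes of height $b\approx\sqrt{s/n}$. With order $s$ such spikes, we can imitate a dense vector of $\ell_1$ norm about $sb$. Imitating a change of $3\varepsilon$ in feature $j$ requires $\ell_1$ norm about $\varepsilon\sqrt n$. The imitation thus succeeds when $s\sqrt{s/n}\gg\varepsilon\sqrt n$.

### 3.3 Random feature directions

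We call $A$ a *random code* if $\sqrt nA$ has i.i.d. standard Gaussian entries or i.i.d. Rademacher entries.

**Theorem 6.** *Let $A$ be a random code with $16\le s\le n$ and $Cn\le p\le e^{cn}$, and let $0<\varepsilon\le1/3$. With probability at least $1-Ce^{-cs}$, both of the following hold.*

*(a) If $n\ge Cs^{3/2}\varepsilon^{-1}\log(ep/s)$, there is a ReLU $\varepsilon$-decoder with one hidden layer and size at most $4p$.*

*(b) If a network with one hidden layer and size $W\ge1$ $\varepsilon$-reads some feature, and $s\ge C\log(Wn/\varepsilon)$, then*
$$n\ge\frac{c\,s^{3/2}}{\varepsilon\log^2(Wn/\varepsilon)}.$$

**Remarks:**

1. For polynomial or quasi-polynomial size, the bounds agree in both $s$ and $\varepsilon$ up to logarithmic factors.

2. With $L$ hidden layers, Theorem 1 and Lemma 7 below show that
$$n\ge Cs\,(s/\varepsilon^2)^{1/(L+1)}\log(ep/s)$$
suffices.

3. Take $\varepsilon=1/3$, $p=s^2$ and $n=\lceil Cs^{4/3}\log s\rceil$, with $s$ large. Two hidden layers of total size $8p$ then decode all features. By Theorem 2 and (2), one hidden layer needs size $\exp(cs^{1/12}/\sqrt{\log s})$ to read a single feature.

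The proof of Theorem 6 combines Theorems 1 and 2 with the next lemma. Both proofs appear in Appendix A.6.

**Lemma 7.** *Let $A$ be a random code and let $2s\le p$.*

*(a) If $n\ge C\delta^{-2}s\log(ep/s)$, then **D1** holds with probability at least $1-2e^{-s}$.*

*(b) If $Cn\le p\le e^{cn}$, then **D2** holds with probability at least $1-2e^{-cn}$.*

## 4 A Designed Code below the Threshold

For linear decoders, random codes are optimal up to logarithmic factors [12]. This fails once a hidden layer is available. A code that violates **D2** can have coordinates that are often free of interference, and a hidden unit can test these for zero very precisely.

**Theorem 8.** *Let $2s\le p$ and $\varepsilon\in(0,1)$, and let $r$ be an integer with $2\le r\le p$. There is a code with entries in $[-2,2]$ and*
$$n\le Cr^2s\log p$$
*rows that has a ReLU $\varepsilon$-decoder with one hidden layer and size at most*
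$$\exp\Big(C\,\frac{\log^3(p/\varepsilon)}{\log^2r}\Big).$$

**Remarks:**

1. Suppose that $p/\varepsilon$ is polynomial in $s$, and fix $\gamma\in(0,1)$. The choice $r=\lceil s^{\gamma/3}\rceil$ gives $n=O(s^{1+\gamma})$ and polynomial size. Since $n\ge s$ is necessary, the exponent 1 is optimal. The degree of the polynomial grows as $\gamma\to0$.

2. The choice $r=2$ gives $n=O(s\log p)$ and quasi-polynomial size. At that dimension, with $\varepsilon=1/3$ and $p=s^2$, a random code requires size $\exp(cs^{1/4}/\sqrt{\log s})$.

The construction is given in Appendix A.7. One block of the code hashes features into buckets, as in sketching and list-disjunct group testing [6, 16]. This block yields a soft indicator of a small superset of the support. A second block satisfies **D1** and recovers the values by a short Neumann series. The resulting decoder is a low-degree polynomial in trigonometric functions of $y$, and can therefore be flattened into one hidden layer.

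## 5 Conclusion

We have determined the polynomial order of the dimension needed to read superposed features with one hidden layer. The exponent in $s$ is $3/2$ for random codes and $1$ for the best codes, compared with $2$ for a linear readout. Capacity thus depends both on the depth of the decoder and on properties of the code beyond near-orthogonality.

Three questions are not settled here. We have no matching lower bound for two or more hidden layers. Theorem 6 also holds for signed features, but Theorem 8 uses nonnegativity, so the best code for signed features remains unknown. Finally, Theorem 2 uses graded feature values and does not cover inputs that are entirely Boolean.

## Appendix A: Additional proofs

### A.1 Proof of Theorem 1

**Error recursion:** Let $S$ be the support of $z$. Put $H:=I-A^\top A$ and $d^t:=x^t-z$, so that
$$x^t+A^\top(y-Ax^t)=z+Hd^t.$$
We prove by induction that $\|d^t\|_*\le2\sqrt s(12\delta)^t$. This holds for $d^0=-z$.

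Assume it for $t$, and let $v:=Hd^t$. For $|T|\le s$, Lemma 9 in Appendix A.8 gives
$$\|v_T\|_2^2=v_T^\top Hd^t\le2\delta\|v_T\|_2\|d^t\|_*.$$
Hence
$$\|v_T\|_2\le\lambda_t\sqrt s\qquad\text{whenever }|T|\le s.\tag{3}$$
In particular, $U:=\{l:|v_l|>\lambda_t\}$ has fewer than $s$ elements. By the definition of soft thresholding,
$$|d^{t+1}_l|\le|v_l|\mathbf 1_{l\in S}+\lambda_t\mathbf 1_{l\in S}+|v_l|\mathbf 1_{l\in U}.$$
The right side is a sum of three $s$-sparse vectors, each of Euclidean norm at most $\lambda_t\sqrt s$. Therefore $\|d^{t+1}\|_*\le6\lambda_t\sqrt s=2\sqrt s(12\delta)^{t+1}$.

**Output:** We have $\hat z-z=Hd^L$. Applying (3) to singletons gives
$$\|\hat z-z\|_\infty\le\lambda_L\sqrt s\le\sqrt s(12\delta)^{L+1}\le\varepsilon.$$

**Network:** Hidden layer $t+1$ consists of the $2p$ units $(\pm(Hx^t+A^\top y)-\lambda_t)_+$ and the $2n$ units $(\pm y)_+$. Both $x^{t+1}$ and $y$ are linear in these units. Up to sign, every nonzero weight is 1 or an entry of $A$ or $H$, and so is at most 2 in magnitude by **D1**. The biases have magnitude at most $4\delta\le1$. ∎

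### A.2 Proof of Theorem 2

Suppose that $f$ $\varepsilon$-reads feature $j$, and take $z^0,z^1$ from Theorem 3. Then $f(Az^0)\le\varepsilon$ and $f(Az^1)\ge2\varepsilon$. The means of a function under two laws differ by at most its range times their total variation distance. Summing over the terms of (1), as in the discriminator lemma of [14], gives
$$\varepsilon\le Ef(Az^1)-Ef(Az^0)\le V(f)\cdot Cn^2e^{-c\Lambda}.\qquad∎$$

### A.3 Proof of Theorem 3

**Construction:** Set
$$m:=\lfloor\Lambda/128\rfloor,\qquad b:=\tfrac12\sqrt{s/n}\le\tfrac12.$$
If $m=0$, the claimed bound is at least 1 for suitable constants, and we take $z^0=0$ and $z^1=3\varepsilon e_j$. Assume that $m\ge1$.

Take $u$ from Lemma 4, and put $h_l:=3\varepsilon u_l$ for $l\ne j$. Then
$$q_l:=\frac{4m^2|h_l|}{b}\le\frac{1536\,m^2\varepsilon n}{p\sqrt s}\le\frac{1536}{128^2}\cdot\frac sp\le\frac s{8p}.$$
Let $\xi^0_l,\xi^1_l$ be given by Lemma 5 with parameters $m,b,h_l$. Let $\zeta_l:=B_lU_l$, where $B_l$ is Bernoulli with mean $s/(8p)$ and $U_l$ is uniform on $[0,1/2]$. Take all these variables independent, and set the $j$th coordinates of $\xi^0,\xi^1,\zeta$ to zero. Define
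$$\tilde z^0:=\zeta+\xi^0,\qquad\tilde z^1:=\zeta+\xi^1+3\varepsilon e_j.$$
Both vectors lie in $[0,1]^p$.

**Sparsity:** Fix $k\in\{0,1\}$. The number $N$ of nonzero variables among the $\zeta_l$ and $\xi^k_l$ is a sum of independent Bernoulli variables, with mean at most $s/4$. Thus
$$P(N\ge s)\le e^{-s}Ee^N\le e^{-s+(e-1)s/4}\le e^{-s/2}.$$
If $N<s$, then $\tilde z^k\in\mathcal Z$ and we set $z^k:=\tilde z^k$. Otherwise we set $z^k:=3k\varepsilon e_j$. The vectors $z^0,z^1$ lie in $\mathcal Z$ and have the required $j$th coordinates.

**Characteristic functions:** It suffices to consider a unit vector $w$. Put $t_l:=a_l^\top w$ and $Y^k:=w^\top A\tilde z^k$. By **D2**, we have $|t_l|\le2$, and the set
$$J:=\{l\ne j:|t_l|\ge1/(2\sqrt n)\}$$
has at least $p/8-1\ge p/16$ elements. Since $a_j=Au$,
$$Y^0=\sum_{l\ne j}t_l(\zeta_l+\xi^0_l),\qquad Y^1=\sum_{l\ne j}t_l(\zeta_l+\xi^1_l+h_l).$$
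By independence, $\Delta(\tau):=|Ee^{\mathrm i\tau Y^0}-Ee^{\mathrm i\tau Y^1}|$ factors as
$$\Delta(\tau)=\prod_{l\ne j}\big|Ee^{\mathrm i\tau t_l\zeta_l}\big|\cdot\Big|\prod_{l\ne j}Ee^{\mathrm i\tau t_l\xi^0_l}-\prod_{l\ne j}Ee^{\mathrm i\tau t_l(\xi^1_l+h_l)}\Big|.\tag{4}$$

**Low frequencies:** Suppose that $|\tau|\sqrt{s/n}\le(m+1)/e^2$. Then $|\tau t_lb|\le(m+1)/e^2$ for all $l$. For numbers in the unit disc, $|\prod\alpha_l-\prod\beta_l|\le\sum|\alpha_l-\beta_l|$. Lemma 5 and the bound $(m+1)!\ge((m+1)/e)^{m+1}$ now give
$$\Delta(\tau)\le3e^{-(m+1)}\sum_{l\ne j}q_l\le s\,e^{-(m+1)}.$$

**High frequencies:** Suppose that $|\tau|\sqrt{s/n}>(m+1)/e^2$. For real $t$,
$$|Ee^{\mathrm itU_l}|=\Big|\frac{\sin(t/4)}{t/4}\Big|\le1-c\min\{t^2,1\}.\tag{5}$$
Consequently $|Ee^{\mathrm it\zeta_l}|\le\exp(-c(s/p)\min\{t^2,1\})$. We use this for $l\in J$ and bound the second factor in (4) by 2. This gives
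$$\Delta(\tau)\le2\exp\big(-cs\min\{\tau^2/n,1\}\big)\le2\exp\big(-c\min\{(m+1)^2,s\}\big).$$
Since $m+1\ge\Lambda/128$ and $s\ge\Lambda$, the two cases together yield
$$\sup_\tau\Delta(\tau)\le s\,e^{-c\Lambda}.\tag{6}$$

**Total variation:** Let $\mathcal E$ be the event that $\sum_{l\in J}B_l\ge2$. By Markov's inequality,
$$P(\mathcal E^c)\le2E\,2^{-\sum_{l\in J}B_l}=2\Big(1-\frac s{16p}\Big)^{|J|}\le2e^{-s/256}.$$
Consider the signed measure
$$\nu(\cdot):=P(Y^0\in\cdot\,,\mathcal E)-P(Y^1\in\cdot\,,\mathcal E).$$
By (6), its Fourier transform satisfies $|\hat\nu(\tau)|\le\Delta(\tau)+2P(\mathcal E^c)\le\kappa$, where $\kappa:=Cse^{-c\Lambda}$.

On $\mathcal E$, condition on all variables except the $U_l$ belonging to the first two indices $l\in J$ with $B_l=1$. By the identity in (5), each of these two variables contributes a factor of modulus at most $8\sqrt n/|\tau|$. Hence also $|\hat\nu(\tau)|\le128n/\tau^2$. By Fourier inversion, $\nu$ has a density bounded in absolute value by
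$$\frac1{2\pi}\int_{\mathbb R}\min\{\kappa,128n/\tau^2\}\,d\tau\le8\sqrt{n\kappa}.$$

Both $w^\top Az^0$ and $w^\top Az^1$ lie in $[-2s,2s]$. For every Borel subset $F$ of this interval,
$$\begin{aligned}|P(w^\top Az^0\in F)-P(w^\top Az^1\in F)|&\le|\nu(F)|+P(\mathcal E^c)+2e^{-s/2}\\&\le32s\sqrt{n\kappa}+4e^{-s/256}.\end{aligned}$$
As $\Lambda\le s\le n$, this is at most $Cn^2e^{-c\Lambda}$. The vectors $z^0,z^1$ do not depend on $w$, so the theorem follows. ∎

### A.4 Proof of Lemma 4

The set $K:=\{Au:u_j=0,\ \|u\|_\infty\le64\sqrt n/p\}$ is compact and convex. For a unit vector $w$, at least $p/16$ indices $l\ne j$ satisfy $|a_l^\top w|\ge1/(2\sqrt n)$. Therefore
$$\max_{x\in K}w^\top x=\frac{64\sqrt n}p\sum_{l\ne j}|a_l^\top w|\ge2\ge w^\top a_j.$$
No hyperplane strictly separates $a_j$ from $K$, so $a_j\in K$. ∎

### A.5 Proof of Lemma 5

For $h=0$, take both variables to be zero. The case $h<0$ follows from the case $h>0$ by exchanging the two variables. Assume that $h>0$. Then $h\le b/4$, and $I:=[h,b]$ has length at least $b/2$.

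**A small signed measure:** Markov's polynomial inequality [8, Chapter 4] states that $\sup_I|g'|\le(2m^2/|I|)\sup_I|g|$ for real polynomials of degree at most $m$. Iterating it gives $|g^{(k)}(h)|\le(4m^2/b)^k\sup_I|g|$. Expanding $g$ around $h$, we obtain
$$|g(h)-g(0)|\le(e^q-1)\sup_I|g|\le2q\sup_I|g|.$$
By the Hahn–Banach and Riesz representation theorems, there is a signed measure $\mu$ on $I$ with $|\mu|(I)\le2q$ and
$$\int g\,d\mu=g(h)-g(0)\qquad\text{whenever }\deg g\le m.$$
Taking $g=1$ shows that its positive and negative parts $\mu_\pm$ have the same mass $\theta\le q$.

**The random variables:** Write $\delta_x$ for the point mass at $x$. Let $\xi^0$ have law $(\delta_0+\mu_+)/(1+\theta)$, and let $\xi^1+h$ have law $(\delta_h+\mu_-)/(1+\theta)$. Both $\xi^0$ and $\xi^1$ lie in $[0,b]$ and are nonzero with probability at most $q$. For continuous $g$,
$$Eg(\xi^0)-Eg(\xi^1+h)=\frac{g(0)-g(h)+\int g\,d\mu}{1+\theta}.$$
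This vanishes for polynomials of degree at most $m$. We may therefore replace $e^{\mathrm itx}$ by the remainder of its degree-$m$ Taylor expansion at zero, whose modulus is at most $|tx|^{m+1}/(m+1)!$. The difference is then at most $(h/b+2q)|tb|^{m+1}/(m+1)!$, and $h/b\le q$. ∎

### A.6 Proofs of Lemma 7 and Theorem 6

**Lemma 7(a):** By [11, Theorem 9.2], a random code has restricted isometry constant of order $k$ at most $\delta$, with probability at least $1-\alpha$, provided that $n\ge C\delta^{-2}(k\log(ep/k)+\log(2/\alpha))$. Take $k=2s$ and $\alpha=2e^{-s}$.

**Lemma 7(b):** Rademacher columns have norm 1. A Gaussian column has norm greater than 2 with probability at most $(4e^{-3})^{n/2}$. A union bound handles all $p\le e^{cn}$ columns.

For a unit vector $w$, the variable $X:=\sqrt n\,a_1^\top w$ has $EX^2=1$ and $EX^4\le3$. The Paley–Zygmund inequality gives $P(|X|\ge1/2)\ge3/16$.

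The sets $\{x:|x^\top w|\ge1/(2\sqrt n)\}$ are unions of two half-spaces, so they form a class of VC dimension at most $Cn$. For such a class, the expected largest difference between the empirical frequencies of $p$ samples and the true probabilities is at most $C\sqrt{n/p}$ [22, Theorem 8.3.23]. This is at most $1/32$ when $p\ge Cn$. By the bounded differences inequality [19], the largest difference exceeds $1/16$ with probability at most $e^{-p/512}$. Outside this event, every empirical frequency is at least $1/8$. ∎

**Theorem 6:** For (a), apply Lemma 7(a) and Theorem 1 with $L=1$ and $\delta=\frac1{12}(\varepsilon/\sqrt s)^{1/2}$.

For (b), Lemma 7(b), Theorem 2 and (2) give
$$c\varepsilon n^{-2}e^{c\Lambda}\le4n^{3/2}W^3.$$
Thus $\Lambda\le C_1\log(Wn/\varepsilon)$ for an absolute constant $C_1$. If $s>C_1\log(Wn/\varepsilon)$, the minimum defining $\Lambda$ is attained by its first term. Squaring and rearranging gives the claim. ∎

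### A.7 Proof of Theorem 8

**Hash functions:** Let $K:=\lceil3r\log p\rceil$ and $B:=8rs$. For maps $h_1,\dots,h_K:[p]\to[B]$, let $\omega_l(S)$ be the fraction of indices $k$ with $h_k(l)\in h_k(S)$. We claim that the maps can be chosen so that
$$\#\{l\notin S:\omega_l(S)\ge1/r\}<s\qquad\text{whenever }|S|=s.\tag{7}$$

Choose all values independently and uniformly. Fix disjoint sets $S,U$ of size $s$, and condition on the values on $S$. The events $\{\omega_l(S)\ge1/r\}$, for $l\in U$, are independent. By Chernoff's bound, each has probability at most
$$P\big(\mathrm{Bin}(K,1/(8r))\ge K/r\big)\le(e/8)^{K/r}\le p^{-3}.$$
A union bound over $S$ and $U$ shows that (7) fails with probability at most $p^{2s}p^{-3s}<1$.

**The code:** The first $KB$ coordinates of $y$ are the bucket sums
$$y_{k,b}:=\sum_{l:h_k(l)=b}z_l\in[0,s].$$
The remaining coordinates are $y':=Gz$, where $G$ satisfies **D1** with $\delta=1/(9r)$. By Lemma 7(a), such a matrix exists with at most $Cr^2s\log p$ rows. Its columns have norm at most 2. This gives the stated bounds on $n$ and on the entries.

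**Soft support indicators:** Set
$$M:=\lceil200p^4/\varepsilon\rceil,\qquad q:=\Big\lceil\frac{\log p}{\log r}\Big\rceil,\qquad T:=\Big\lceil\frac{\log(8\sqrt s/\varepsilon)}{\log r}\Big\rceil,$$
and define
$$\phi(x):=1-\Big|\frac1M\sum_{k=0}^{M-1}e^{\mathrm i\pi kx/s}\Big|^2,\qquad\gamma_l:=\Big(\frac1K\sum_{k=1}^K\phi(y_{k,h_k(l)})\Big)^q.$$
We have $0\le\phi\le1$ and $\phi(0)=0$. For $0<x\le s$,
$$1-\phi(x)\le\frac1{M^2\sin^2(\pi x/(2s))}\le\frac{s^2}{M^2x^2}.$$

Let $S$ be a set of size $s$ containing the support of $z$. Then $\gamma_l\le\omega_l(S)^q$, so (7) gives
$$\sum_l\gamma_l\le2s+pr^{-q}\le3s.\tag{8}$$
If $z_l>0$, nonnegativity implies that every bucket containing $l$ has sum at least $z_l$. Hence $1-\gamma_l\le qs^2/(Mz_l)^2$, and
$$(1-\gamma_l)z_l\le\sqrt{1-\gamma_l}\,z_l\le s\sqrt q/M.\tag{9}$$

**Recovering the values:** Let $\Gamma:=\mathrm{diag}(\gamma_l)$ and $H:=I-G^\top G$. By (8) and the Cauchy–Schwarz inequality, $\|\Gamma^{1/2}v\|_*\le3\|v\|_2$ for every $v$. Lemma 9 then gives, for every $d$,
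$$\|\Gamma Hd\|_*\le3\|\Gamma^{1/2}Hd\|_2=3\sup_{\|v\|_2=1}(\Gamma^{1/2}v)^\top Hd\le9\delta\|d\|_*=\frac{\|d\|_*}r.\tag{10}$$

Put $g:=G^\top y'=z-Hz$ and $\tilde g_l:=M\sin(g_l/M)$. Since $|g_l|\le4s$, we have $|\tilde g_l-g_l|\le11s^3/M^2$. Define
$$x^0:=0,\qquad x^{t+1}:=\Gamma(Hx^t+\tilde g).$$
Then
$$x^{t+1}-z=\Gamma H(x^t-z)+\rho,\qquad\rho:=(\Gamma-I)z+\Gamma(\tilde g-g).$$
By (9) and $s,q\le p$, we have $\|\rho\|_\infty\le12p^3/M$. Thus $\|\rho\|_*\le2p\|\rho\|_\infty\le\varepsilon/8$. Iterating (10) yields
$$\|x^T-z\|_\infty\le\|x^T-z\|_*\le2\sqrt s\,r^{-T}+\varepsilon/4\le\varepsilon/2.\tag{11}$$

**Expansion into ridge functions:** Say that an exponential sum $\sum_{\nu=1}^N\alpha_\nu e^{\mathrm iw_\nu^\top y}$ has complexity at most $Q$ if $N$, all $|\alpha_\nu|$ and all $\|w_\nu\|_\infty$ are at most $Q$. A product of sums with complexities $Q,Q'\ge2$ has complexity at most $QQ'$. A sum of $k$ sums with complexity $Q$ has complexity at most $kQ$.

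The averages $K^{-1}\sum_k\phi(y_{k,h_k(l)})$, the functions $\tilde g_l$ and the constants $H_{ll'}$ all have complexity at most $(p/\varepsilon)^C$. Each coordinate of
$$x^T=\sum_{t=0}^{T-1}(\Gamma H)^t\,\Gamma\tilde g$$
is a sum of at most $Tp^T$ products, each with at most $(q+1)T$ such factors. It therefore has complexity at most an integer $Q\le(p/\varepsilon)^{CqT}$. Since it is real, it equals
$$\sum_\nu|\alpha_\nu|\cos(w_\nu^\top y+\varphi_\nu),\qquad|\varphi_\nu|\le\pi.$$

**Conversion to ReLU units:** On $A\mathcal Z$ we have $\|y\|_1\le2ns$. After increasing $C$, we may assume that $Q\ge2/\varepsilon$ and that every argument of a cosine lies in $[-Q^2,Q^2]$.

Replace the cosine on this interval by its piecewise linear interpolant with mesh $Q^{-3}$. The interpolant is a constant plus at most $2Q^5$ ReLU units with coefficients in $[-2,2]$, and its error is at most $Q^{-3}$. Each output changes by at most $Q^2\cdot Q^{-3}\le\varepsilon/2$.

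Together with (11), this gives an $\varepsilon$-decoder with one hidden layer and size at most $pQ^C$. Finally, $q,T\le C\log(p/\varepsilon)/\log r$, which gives the stated size. ∎

### A.8 A restricted isometry inequality

The following standard consequence of **D1** was used for Theorems 1 and 8.

**Lemma 9.** *If $A$ satisfies **D1** and $H=I-A^\top A$, then $|x^\top Hx'|\le\delta\|x\|_*\|x'\|_*$ for all $x,x'\in\mathbb R^p$.*

**Proof.** Every principal submatrix of $H$ of order at most $2s$ has operator norm at most $\delta$. Hence $|x^\top Hx'|\le\delta\|x\|_2\|x'\|_2$ when both vectors are $s$-sparse.

For general $x$, sort its coordinates by decreasing magnitude and divide them into consecutive blocks $T_1,T_2,\dots$ of size $s$, the last possibly smaller. Then $\|x_{T_{k+1}}\|_2\le\|x_{T_k}\|_1/\sqrt s$, so $\sum_k\|x_{T_k}\|_2\le\|x\|_*$. Decompose $x'$ in the same way and sum over pairs of blocks. ∎

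## References

[1] M. Adler and N. Shavit. On the complexity of neural computation in superposition. arXiv:2409.15318, 2024.

[2] S. Bamberger, R. Heckel and F. Krahmer. Approximating positive homogeneous functions with scale invariant neural networks. arXiv:2308.02836, 2023.

[3] S. Banerjee, J. Saunderson, R. Srivastava and A. Rajwade. Fast debiasing of the LASSO estimator. arXiv:2502.19825, 2025.

[4] T. Blumensath and M. Davies. Iterative hard thresholding for compressed sensing. *Applied and Computational Harmonic Analysis*, 27, 2009.

[5] T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39, 2011.

[6] G. Cormode and S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *Journal of Algorithms*, 55, 2005.

[7] A. Daniely. Depth separation for neural networks. *COLT*, 2017.

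[8] R. DeVore and G. Lorentz. *Constructive Approximation*. Springer, 1993.

[9] R. Eldan and O. Shamir. The power of depth for feedforward neural networks. *COLT*, 2016.

[10] N. Elhage et al. Toy models of superposition. arXiv:2209.10652, 2022.

[11] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[12] N. Garg, J. Kleinberg and K. Peng. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246, 2026.

[13] K. Gregor and Y. LeCun. Learning fast approximations of sparse coding. *ICML*, 2010.

[14] A. Hajnal, W. Maass, P. Pudlák, M. Szegedy and G. Turán. Threshold circuits of bounded depth. *Journal of Computer and System Sciences*, 46, 1993.

[15] K. Hänni, J. Mendel, D. Vaintrob and L. Chan. Mathematical models of computation in superposition. arXiv:2408.05451, 2024.

[16] P. Indyk, H. Ngo and A. Rudra. Efficiently decodable non-adaptive group testing. *SODA*, 2010.

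[17] A. Javanmard and A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research*, 15, 2014.

[18] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

[19] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

[20] Y. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. *IEEE Transactions on Information Theory*, 56, 2010.

[21] D. Shi, X. Li, A. Han and J. M. Hernández-Lobato. Feature superposition in neural networks: from theory to practice. arXiv:2609.06862, 2026.

[22] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[23] L. Zhang, T. Yang, R. Jin and Z.-H. Zhou. A simple homotopy algorithm for compressive sensing. *AISTATS*, 2015.
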